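# A Short Convergence Proof for Independent Learning in Stochastic Games with Unknown Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Etesami proposed a decentralized mirror descent algorithm for $n$-player stochastic games in which each player controls a private Markov chain with unknown transitions. Their main theorem bounds the averaged Nikaido–Isoda gap after $K$ episodes by $\tilde{\mathcal O}(K^{-1/2})$. A second theorem gives convergence to an $\epsilon$-Nash equilibrium under variational stability. We derive both from one inequality for a single episode. Summing it gives the rate, and under stability it makes a corrected Bregman divergence monotone, which gives convergence. For the original warm-up length, the constant in the rate depends on $n$, and we show that this is unavoidable. Lengthening the warm-up by $\tau\ln n$ steps, where $\tau$ is the mixing time, removes the dependence.

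## I. Introduction

A basic question in multiagent learning is whether players who see only their own states and rewards can approach a Nash equilibrium (NE). Stochastic games with independent chains, which arise in energy management and wireless communication, are a natural setting for this question. The players interact only through their rewards, so each payoff is linear in the player's own occupancy measure.

Qin and Etesami [1] used this structure to design an algorithm that needs no knowledge of the transition matrices. This note gives a short, self-contained analysis of their algorithm.

### A. Background and Related Work

Altman et al. [2] established the existence of equilibria in these games. Etesami [3] gave learning algorithms for known transitions. The algorithm of [1] combines that approach with confidence sets of the kind used for adversarial Markov decision processes [4]. Etesami [5] has since analyzed a different, fully online algorithm, which requires additional coupling and tracking arguments.

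The closest work is [1], whose analysis uses eleven lemmas. For the rate, it bounds three cumulative terms separately. For convergence, it proves that the iterates return to every neighborhood of the equilibrium, and then that they stay there. Each of these two steps controls four more sums.

Our tools are known. The estimates inside Lemma 2 are one-episode forms of those in [1] and [3]. They rest on a contraction argument as in [6] and on the usual mirror descent inequality [7]. The union bound over pure actions is standard in bandit analysis [8]. The monotonicity argument is that of Robbins and Siegmund [9], which has been applied to mirror descent in [10], among other places. We also use submultiplicativity of covering times, as in Aldous [11], and a reflection property of polytopes found in Pauwels [12].

### B. Contributions and Organization

- We prove both theorems from three lemmas, without using any result of [1] or [3]. The central one, Lemma 2, holds pathwise and for all comparators at once. The recurrence and trapping lemmas of [1] disappear, and one confidence lemma serves both theorems.
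- We repair three steps of [1]. Its Lemma 6 applies Azuma's inequality to a comparator chosen in hindsight. Its Lemmas 9 and 10 apply stability at points that may lie outside the set where stability is assumed. Its Lemma 3 applies a fixed-sample inequality at a random sample size, and repairing this makes our Lemma 3 longer than its counterpart.
- We make two qualifications to the statements. First, the sampling bias carries a factor $n-1$ that is missing from [1, Lemma 11]. The original rate holds with the original parameters, but not with a constant independent of $n$. Second, the algorithm of [1] is undefined if its feasible set becomes empty. We complete it with a reset rule, which matters only for the asymptotic theorem.

Sections II–IV describe the game and the algorithm. Section V proves the rate, and Section VI proves convergence. Appendix A contains the proofs of Lemmas 2 and 3. Appendix B, which neither theorem uses, shows that the dependence on $n$ is necessary.

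## II. Problem Formulation

Player $i\in[n]$ has finite state and action sets $S_i$ and $A_i$. Write $X_i=S_i\times A_i$ and $m_i=|A_i||S_i|^2$. Her transition matrix $P_i(s'|x)$, $x\in X_i$, is unknown, and her reward is $r_i:\prod_jX_j\to[0,1]$. She observes only her own states, actions and rewards.

**Assumption 1.** Given the past and the current pairs $(x_1,\dots,x_n)$, the next states are independent, with laws $P_i(\cdot|x_i)$.

A stationary policy $\pi_i$ induces the chain $P^{\pi_i}(s'|s)=\sum_a\pi_i(a|s)P_i(s'|s,a)$. Players randomize independently.

**Assumption 2.** Every $P^{\pi_i}$ is ergodic. Moreover, there is $\tau>0$ such that, with $\lambda=e^{-1/\tau}$,
$$\|(\nu-\nu')P^{\pi_i}\|_1\le\lambda\|\nu-\nu'\|_1$$
for all $i$, all $\pi_i$, and all distributions $\nu,\nu'$ on $S_i$.

The payoff $V_i(\boldsymbol\pi)$ is the expected long-run average reward of player $i$. A stationary profile is an $\epsilon$-NE if no player gains more than $\epsilon$ by switching to another stationary policy. The further assumption $\sum_aP_i(s'|s,a)>\alpha$ in [1] controls the length of an episode, and neither theorem below needs it.

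## III. Occupancy Measures and Preliminaries

### A. The Dual Formulation

Let $\nu_i$ be the stationary distribution of $P^{\pi_i}$. The *occupancy measure* of $\pi_i$ is
$$q_i(s,a,s')=\nu_i(s)\pi_i(a|s)P_i(s'|s,a).$$
We write $q(x)=\sum_{s'}q(x,s')$, and regard functions on $X_i$ as functions on $X_i\times S_i$. The chains are independent and ergodic, so
$$V_i(\boldsymbol\pi)=\langle q_i,v_i(q_{-i})\rangle,\qquad v_i(q_{-i})(x_i)=\sum_{x_{-i}}r_i(x_i,x_{-i})\prod_{j\ne i}q_j(x_j)\in[0,1].\tag{1}$$

Fix thresholds $\delta_i>0$. The *shrunk polytope* $\Delta_{i,\delta_i}$ consists of the distributions $q$ on $S_i\times A_i\times S_i$ whose two state marginals agree and which satisfy $q(x)\ge\delta_i$ for all $x$. Each such $q$ defines
$$\pi^q(a|s)=\frac{q(s,a)}{\sum_{a'}q(s,a')},\qquad P^q(s'|x)=\frac{q(x,s')}{q(x)}.$$
For a set $\mathcal P$ of transition matrices, let $\Delta_{i,\delta_i}(\mathcal P)=\{q\in\Delta_{i,\delta_i}:P^q\in\mathcal P\}$. The comparator sets are $Q_i=\Delta_{i,\delta_i}(\{P_i\})$ and $Q=\prod_iQ_i$. As in [1], the thresholds are small enough that $Q\neq\emptyset$.

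**Lemma 1.** *Let $\hat q\in\Delta_{i,\delta_i}$, let $\omega=\max_{x,s'}|P^{\hat q}(s'|x)-P_i(s'|x)|$, and let $q$ be the occupancy measure of $\pi^{\hat q}$. Then*
$$\|\hat q-q\|_1\le\frac{2|S_i|\omega}{1-\lambda}.$$
*In particular, every $u\in Q_i$ is the occupancy measure of $\pi^u$.*

*Proof.* Let $\pi=\pi^{\hat q}$, and let $\hat\nu$ and $\nu$ be the state marginals of $\hat q$ and $q$. Put $q'(x,s')=\hat q(x)P_i(s'|x)$. Then $\|\hat q-q'\|_1\le|S_i|\omega$ and $\|q'-q\|_1=\|\hat\nu-\nu\|_1$. The last marginals of $\hat q$ and $q'$ are $\hat\nu$ and $\hat\nu P^\pi$, so
$$\|\hat\nu-\nu\|_1\le\|\hat\nu-\hat\nu P^\pi\|_1+\|(\hat\nu-\nu)P^\pi\|_1\le|S_i|\omega+\lambda\|\hat\nu-\nu\|_1.$$
Rearrange and use the triangle inequality. ∎

### B. Two Classical Inequalities

*Azuma–Hoeffding inequality* [13]. Let $(Z_l)$ be a martingale with $Z_0=0$. Suppose each increment, given the past, lies in an interval of length $b$. Then for $y,z>0$,
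$$\mathbb P\Big(\max_{l\le y}Z_l\ge z\Big)\le e^{-2z^2/(b^2y)}.\tag{2}$$

*Hoffman's bound* [14]. For every solvable finite system of linear equations and inequalities, there is a constant $H$ such that the distance from any point to the solution set is at most $H$ times the largest constraint violation at that point.

## IV. The Learning Algorithm

The parameters are step sizes $\eta^k>0$, warm-up lengths $d^k$, confidence levels $L_i^k$, and regularizers $h_i$. Each $h_i$ is continuous and $\mu$-strongly convex on $\Delta_{i,\delta_i}$ in the Euclidean norm, and is differentiable at the iterates. Its Bregman divergence is $D_i(u\|q)=h_i(u)-h_i(q)-\langle\nabla h_i(q),u-q\rangle$.

**Algorithm 1** (Qin and Etesami [1], for player $i$). Let $\hat q_i^1$ be uniform, and let $\mathcal P_i^0$ be the set of all transition matrices. In episode $k=1,2,\dots$:

1. Play $\pi_i^k=\pi^{\hat q_i^k}$ at steps $t=0,1,\dots$. The steps $t<d^k$ form the warm-up.
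2. For each $x\in X_i$, let $R_i^k(x)$ be the reward at the first visit to $x$ after the warm-up. The episode ends once all players have recorded all their entries.
3. Let $N_i^k(x)$ count all visits to $x$ so far, and let $\bar P_i^k$ be the empirical transition matrix. Set
$$\mathcal B_i^k=\Big\{P:|P(s'|x)-\bar P_i^k(s'|x)|\le\sqrt{L_i^k/N_i^k(x)}\ \ \forall x,s'\Big\},\qquad\mathcal P_i^k=\mathcal P_i^{k-1}\cap\mathcal B_i^k.$$
4. Update
$$\hat q_i^{k+1}=\operatorname*{argmax}_{q\in\Delta_{i,\delta_i}(\mathcal P_i^k)}\big\{\eta^k\langle q,R_i^k\rangle-D_i(q\|\hat q_i^k)\big\}.$$

The feasible set in step 4 is a polytope. If it is empty, a case that [1] leaves unspecified, we first *reset* $\mathcal P_i^k$ to $\mathcal P_i^0$. No reset occurs when the intersection in step 3 contains $P_i$, because the feasible set then contains $Q_i$.

Every episode ends almost surely, since the chains are ergodic and the policies have full support. Let $\omega_i^k=\max_{x,s'}|P^{\hat q_i^k}(s'|x)-P_i(s'|x)|$. Since $N_i^k(x)\ge k$,
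$$P_i\in\mathcal P_i^k\subseteq\mathcal B_i^k\quad\Longrightarrow\quad\omega_i^{k+1}\le2\sqrt{L_i^k/k}.\tag{3}$$

## V. Convergence Rate in the Averaged Nikaido–Isoda Gap

Let $q_i^k$ be the occupancy measure of $\pi_i^k$, and let $v_i^k=v_i(q_{-i}^k)$. By (1) and Lemma 1, the Nikaido–Isoda function at $\boldsymbol u\in Q$ is
$$\Psi(\boldsymbol u,\hat{\boldsymbol q}^k):=\sum_i\big[V_i(\pi^{u_i},\pi_{-i}^k)-V_i(\boldsymbol\pi^k)\big]=\sum_i\langle u_i-q_i^k,v_i^k\rangle.\tag{4}$$
For constant step sizes, the averaged gap of [1] is
$$\mathrm{Gap}_K=\max_{\boldsymbol u\in Q}\frac1K\sum_{k=1}^K\Psi(\boldsymbol u,\hat{\boldsymbol q}^k).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K\ge2$, $\gamma\in(0,1)$ and $c>0$. Run Algorithm 1 with $\eta^k=c/\sqrt K$, $h_i=\frac12\|\cdot\|^2$, $d^k=d$ and $L_i^k=L_i:=\ln(nKm_i/\gamma)$. Put*
$$d_0=\tau\ln\frac{(1-\lambda)\sqrt K}{2\min_i|S_i|},\qquad U_K=\frac{\sum_i|S_i|\sqrt{L_i}}{(1-\lambda)\sqrt K}+\frac{\sum_im_i}{\sqrt K}.$$
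*There is a constant $C$, depending only on $c$, such that with probability at least $1-2\gamma$:*

*(a) if $d=d_0$, then $\mathrm{Gap}_K\le C\big(1+n/\sqrt{\ln K}\big)U_K$;*

*(b) if $d=d_0+\tau\ln n$, then $\mathrm{Gap}_K\le CU_K$.*

*In particular, to obtain $\mathrm{Gap}_K\le\epsilon$ it suffices to take*
$$K=\tilde{\mathcal O}\left(\max\left\{\frac{\big(\sum_i|S_i|\sqrt{\ln(nm_i/\gamma)}\big)^2}{(1-\lambda)^2\epsilon^2},\ \frac{\big(\sum_im_i\big)^2}{\epsilon^2}\right\}\right),$$
*where in case (a) the hidden constant also depends on $n$.*

Part (a) is the bound $\mathcal O(U_K)$ of [1, Theorem 1], for exactly the parameters stated there. Part (b) is the same bound, uniformly in the game. Appendix B shows that such uniformity fails for $d=d_0$.

The proof uses two lemmas, proved in Appendix A. Let $\mathbb E_k$ denote expectation given the history at the start of episode $k$, and put $\xi_i^k=\mathbb E_k[R_i^k]-R_i^k$.

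**Lemma 2** (One episode). *If $P_i\in\mathcal P_i^k$, then for all $u\in Q_i$,*
$$\langle u-q_i^k,v_i^k\rangle\le\frac{D_i(u\|\hat q_i^k)-D_i(u\|\hat q_i^{k+1})}{\eta^k}+\langle u-\hat q_i^k,\xi_i^k\rangle+b_i^k,\tag{5}$$
*where*
$$b_i^k=\frac{2|S_i|\omega_i^k}{1-\lambda}+2(n-1)\lambda^{d^k}+\frac{\eta^km_i}{2\mu}.$$

**Lemma 3** (Confidence). *There is an absolute constant $C_0$ with the following property. If $L\ge1$ and $d^k\le e^{4L}$ for all $k\le K$, then for each $i,x,s'$,*
$$\mathbb P\Big(\exists k\le K:\ |\bar P_i^k(s'|x)-P_i(s'|x)|>\sqrt{L/N_i^k(x)}\Big)\le C_0Ke^{-5L/4}.$$

*Proof of Theorem 1.* We always have $\mathrm{Gap}_K\le n$ and $1/(1-\lambda)\ge\tau$. The claim is therefore trivial, for large enough $C$, unless $K\ge\max\{3,C_0^4,\tau^2\}$. In that case $L_i\ge1$ and $d\le\tau\ln(nK)\le e^{4L_i}$.

By Lemma 3, $P_i\in\mathcal B_i^k$ for all $i$ and all $k\le K$, except with probability
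$$\sum_im_iC_0Ke^{-5L_i/4}\le C_0\gamma K^{-1/4}\le\gamma.$$
On this event no reset occurs, (5) holds for every $k\le K$, and (3) gives
$$\sum_{k\le K}\omega_i^k\le1+4\sqrt{KL_i}\le5\sqrt{KL_i}.$$

For fixed $i$ and $x\in X_i$, the terms $\xi_i^k(x)-\langle\hat q_i^k,\xi_i^k\rangle$ are martingale differences with conditional range at most $2$. By (2), their sum over $k\le K$ exceeds $\sqrt{2KL_i}$ with probability at most $e^{-L_i}$. These probabilities total at most $\gamma$ over all $i$ and $x$. Outside these events, averaging over $x$ with weights $u(x)$ gives
$$\sum_{k\le K}\langle u-\hat q_i^k,\xi_i^k\rangle\le\sqrt{2KL_i}\qquad\text{for all }u\in Q_i.$$

Now average (5) over $k$ and sum over $i$. The divergences telescope, $D_i(u\|\hat q_i^1)\le1$, and $\mu=1$. Hence, with probability at least $1-2\gamma$,
$$\mathrm{Gap}_K\le\frac1{\sqrt K}\sum_i\left(\frac1c+\frac{cm_i}2+\frac{12|S_i|\sqrt{L_i}}{1-\lambda}\right)+2n(n-1)\lambda^d.$$
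Both parts follow, because $n\lambda^{d_0}\le2U_K/\sqrt{\ln K}$ and $\lambda^{\tau\ln n}=1/n$. Solving for $K$ gives the number of episodes. ∎

## VI. Asymptotic Convergence Under Variational Stability

We use the stability notion of Mertikopoulos and Zhou [15], in the form of [1, Assumption 4].

**Assumption 3.** The game with action sets $Q_i$ and payoffs (1) has a NE $\boldsymbol q^*$ such that
$$F(\boldsymbol q):=\sum_i\langle q_i^*-q_i,v_i(q_{-i})\rangle>0\qquad\text{for all }\boldsymbol q\in Q\setminus\{\boldsymbol q^*\}.$$

As in [1, Theorem 2], the thresholds are chosen so that
$$\max_{u\in Q_i}V_i(\pi^u,\pi_{-i})\ge\max_{\pi_i}V_i(\pi_i,\pi_{-i})-\epsilon\qquad\text{for all }i,\ \pi_{-i}.\tag{6}$$
All sufficiently small thresholds work: mix any occupancy measure with that of the uniform policy, giving the latter weight $\min\{\epsilon,1\}$. By (6), the profile $\boldsymbol\pi^*=(\pi^{q_i^*})_i$ is an $\epsilon$-NE.

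**Theorem 2.** *Let Assumptions 1–3 and (6) hold, and let $\gamma\in(0,1)$. Run Algorithm 1 with $d^k=2\tau\ln k$, $L_i^k=\frac12\ln(2nk^2m_i/\gamma)$, and step sizes satisfying*
$$\sum_k\eta^k=\infty,\qquad\sum_k(\eta^k)^2<\infty,\qquad\sum_k\eta^k\sqrt{\ln k/k}<\infty.$$
*Then $\boldsymbol\pi^k\to\boldsymbol\pi^*$ almost surely.*

These are the parameters of [1, Theorem 2], which asserts convergence with probability $1-\gamma$. We obtain probability one through the reset rule. We neither use nor prove [1, Lemma 7], which would bound the probability of a reset by $\gamma$.

*Proof.* All statements below hold almost surely.

*The confidence sets are eventually correct.* Apply Lemma 3 with $K=2^{l+1}$ and $L=\ln2^l$ for large $l$. The resulting probabilities are summable, and $L_i^k\ge\ln k$. By the Borel–Cantelli lemma, $P_i\in\mathcal B_i^k$ for all $k\ge k_0$, for some random $k_0$.

If player $i$ resets after $k_0$, then $P_i$ enters her confidence set and never leaves. Otherwise her sets are eventually nested, closed and nonempty, and lie within $2\sqrt{L_i^k/k}\to0$ of $P_i$, so they contain $P_i$. Either way, $P_i\in\mathcal P_i^k\subseteq\mathcal B_i^k$ for all large $k$. By (3), $\omega_i^k=\mathcal O(\sqrt{\ln k/k})$.

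*A monotone sequence.* The set $Q_i$ is cut out of $\Delta_{i,\delta_i}$ by the linear equations $q(x,s')=q(x)P_i(s'|x)$, which $\hat q_i^k$ violates by at most $\omega_i^k$. By Hoffman's bound and Lemma 1, some $\tilde{\boldsymbol q}^k\in Q$ lies within $\mathcal O(\sqrt{\ln k/k})$ of both $\hat{\boldsymbol q}^k$ and $\boldsymbol q^k$.

Put $D^k=\sum_iD_i(q_i^*\|\hat q_i^k)$. Summing (5) over $i$ with $u=q_i^*$ gives, for large $k$,
$$D^{k+1}+\eta^kF(\tilde{\boldsymbol q}^k)\le D^k+z^k,\tag{7}$$
where
$$z^k=\eta^k\Big(F(\tilde{\boldsymbol q}^k)-F(\boldsymbol q^k)+\sum_ib_i^k\Big)+\eta^k\sum_i\langle q_i^*-\hat q_i^k,\xi_i^k\rangle.$$
The first part of $z^k$ is absolutely summable, by the step-size conditions and because the polynomial $F$ is Lipschitz on bounded sets. The partial sums of the second part form an $L^2$-bounded martingale, so they converge. Thus $\sum_kz^k$ converges.

By (7), the sequence $D^k-\sum_{l<k}z^l$ is eventually nonincreasing, and it is bounded below. Hence $D^k$ converges and $\sum_k\eta^kF(\tilde{\boldsymbol q}^k)<\infty$.

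*The limit is zero.* Since $\sum_k\eta^k=\infty$, we have $F(\tilde{\boldsymbol q}^k)\to0$ along a subsequence. By compactness and Assumption 3, $\tilde{\boldsymbol q}^k$ and $\hat{\boldsymbol q}^k$ tend to $\boldsymbol q^*$ along it.

For $q\in\Delta_{i,\delta_i}$ near $q_i^*$, the point $2q-q_i^*$ also lies in $\Delta_{i,\delta_i}$. Indeed, constraints that are tight at $q_i^*$ have twice the slack they have at $q$, and the others remain slack. Convexity and continuity then give
$$D_i(q_i^*\|q)\le h_i(q_i^*)-2h_i(q)+h_i(2q-q_i^*)\to0\qquad\text{as }q\to q_i^*.$$
So the limit of $D^k$ is zero. Strong convexity gives $\hat{\boldsymbol q}^k\to\boldsymbol q^*$, and $q\mapsto\pi^q$ is continuous on $\Delta_{i,\delta_i}$. ∎

## VII. Conclusion

Both guarantees for the algorithm of Qin and Etesami follow from inequality (5). The example in Appendix B has far more players than episodes. We leave open whether the original warm-up length gives a constant independent of $n$ once $K$ exceeds a fixed polynomial in $n$.

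## Appendix A: Proofs of Lemmas 2 and 3

To analyze episode $k$, imagine that every player follows $\pi_i^k$ forever. Given the history at the start of the episode, these $n$ *extended trajectories* are independent Markov chains. The episode is an initial segment of them, and later episodes use fresh randomness.

*Proof of Lemma 2.* Drop the indices $i,k$, and write $q^+=\hat q_i^{k+1}$. We have
$$\langle u-q,v\rangle=\langle\hat q-q,v\rangle+\langle u-\hat q,v-\mathbb E_kR\rangle+\langle u-\hat q,R\rangle+\langle u-\hat q,\xi\rangle.$$
By Lemma 1, the first term is at most $2|S_i|\omega/(1-\lambda)$.

For the second term, condition also on the extended trajectory of player $i$. This fixes the step $t\ge d$ at which $R(x)$ is recorded. At that step the opponents' pairs are independent, and each is within $\lambda^t$ of its stationary law in total variation. Hence $|v(x)-\mathbb E_kR(x)|\le(n-1)\lambda^d$, and the second term is at most $2(n-1)\lambda^d$.

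For the third term, $u$ is feasible in step 4, so optimality of $q^+$ gives
$$\eta\langle u-q^+,R\rangle\le\langle\nabla h(q^+)-\nabla h(\hat q),u-q^+\rangle=D(u\|\hat q)-D(u\|q^+)-D(q^+\|\hat q).$$
Also,
$$\eta\langle q^+-\hat q,R\rangle\le\frac\mu2\|q^+-\hat q\|^2+\frac{\eta^2\|R\|^2}{2\mu}\le D(q^+\|\hat q)+\frac{\eta^2m_i}{2\mu}.$$
Adding these two inequalities and dividing by $\eta$ completes (5). ∎

*Proof of Lemma 3.* Let $Z_l$ be the number of moves to $s'$ in player $i$'s first $l$ visits to $x$, minus $lP_i(s'|x)$. Cut each episode into two phases, just before her first visit to $x$ after the warm-up. Let $N_j$ be the number of visits to $x$ by the end of phase $j$, with $N_0=0$. It suffices to bound the probability that $|Z_{N_j}|>\sqrt{LN_j}$ for some $j\le2K$.

Let $\mathcal G_j$ be the history at the start of phase $j$. For the second phase of an episode, include the opponents' extended trajectories for that episode. Given $\mathcal G_j$, the increments of $Z$ after $N_{j-1}$ are independent centered Bernoulli variables. Put $p=e^{-2L}$ and $\kappa=\lceil e^{4L}\rceil+1$.

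*Step 1: the size of $N_j$ is predictable.* We find a $\mathcal G_j$-measurable $y_j\ge1$ such that
$$\mathbb P\big(\max\{1,N_j\}\notin[y_j,\kappa y_j]\big)\le2p.\tag{8}$$
A first phase contains at most $\kappa-1$ visits to $x$, so $y_j=\max\{1,N_{j-1}\}$ works.

In a second phase, condition on $\mathcal G_j$. The excursions of player $i$'s extended trajectory from $x$ are then i.i.d. The count $W=N_j-N_{j-1}$ is the least number of them that cover her unsampled pairs and last until the opponents finish. If $\kappa w$ excursions do not suffice, then none of their $\kappa$ consecutive groups of $w$ would suffice alone. Therefore $\mathbb P(W>\kappa w)\le\mathbb P(W>w)^\kappa$.

Take the least integer $w$ with $\mathbb P(W\le w)>p$. Then $\mathbb P(W<w)\le p$ and $\mathbb P(W>\kappa w)\le(1-p)^\kappa\le1/(p\kappa)\le p$. So $y_j=N_{j-1}+w$ works.

*Step 2: apply (2) at the predicted sizes.* Suppose none of the events in (8) occurs. Let $g$ be the first index, if any, with $|Z_{N_g}|>\sqrt{LN_g}$. Let $j\le g$ be the first index with $N_j>N_g/100$. Minimality gives
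$$|Z_{N_{j-1}}|\le\sqrt{LN_{j-1}}\le0.1\sqrt{LN_g}.$$
Hence $l=N_g$ satisfies
$$l\ge N_{j-1},\qquad y_j\le l\le100\kappa y_j,\qquad|Z_l-Z_{N_{j-1}}|>0.9\sqrt{Ll}.\tag{9}$$

Now fix $j$ and condition on $\mathcal G_j$. Cover $[y_j,100\kappa y_j]$ by $\mathcal O(L)$ intervals $[y,1.2y]$. By (2), each contains an $l$ satisfying (9) with probability at most $2\exp(-2\cdot0.81L/1.2)=2e^{-1.35L}$. Summing over $j$, the total probability is at most
$$2K\big(2e^{-2L}+\mathcal O(L)e^{-1.35L}\big)\le C_0Ke^{-5L/4}.\qquad∎$$

## Appendix B: The Dependence on the Number of Players

**Proposition 1.** *Take $d=d_0$, $c=\tau=1$, $\gamma=1/4$ and $\delta_i=1/10$ in Theorem 1. For all large $K$, there is a game satisfying Assumptions 1 and 2 and $\sum_aP_i(s'|s,a)>1/2$ in which $U_K=\mathcal O(nK^{-1/4})$, but $\mathrm{Gap}_K\ge n/6$ with probability $1-o(1)$.*

*Proof.* Let $M=\lceil e^{\sqrt K}\rceil$, $n=2M$ and $\theta=1/K$. All actions are $\pm1$. There are two kinds of players.

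- Each of $M$ *movers* has states $\pm1$, starts at $-1$, has transitions $P(s'|s,a)=\frac12(1+\theta s'(s+a))$, and earns $\frac12(1+\theta a)$.
- Each of $M$ *testers* has one state. Let $\bar s,\bar a$ be the movers' average state and action, and let $Y=(1-\theta)\bar s-\theta\bar a$. A tester earns $I=\mathbf 1\{|Y|\le M^{-1/4}\}$ for action $+1$, and $1-I$ for action $-1$.

The movers' chains have positive entries and contract by a factor of at most $2\theta$, so the assumptions hold. Since $L_i=\Theta(\sqrt K)$, we have $U_K=\mathcal O(nK^{-1/4})$.

Under the stationary law of any profile, $Y$ has mean zero and variance at most $1/M$. Thus a tester always has $v_i^k(+1)=1-o(1)$ and $v_i^k(-1)=o(1)$. We show that her samples say the opposite.

Put $\zeta=M^{-1/3}$. The following events have probability $1-o(1)$.

1. The run lasts at most $K^2$ steps. After the warm-up, each pair has conditional probability at least $1/30$ at each step. So the failure probability is at most $4nK(29/30)^{K/2}$.
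2. All but $o(M)$ testers sample both actions by step $K^{1/3}$ of every episode. Each tester fails with probability at most $2K(0.9)^{K^{1/3}/2}$, and Markov's inequality applies.
3. For every mover and every sample size $N\le K^2$, the empirical transition frequencies are within $0.9\sqrt{L_i/N}$ of the truth. By (2), the failure probability is at most $16K^2M^{-0.62}$.
4. At each of the first $K^2$ steps, $\bar s$ and $\bar a$ are within $\zeta$ of their conditional means. By Chebyshev's inequality, the failure probability is at most $2K^2M^{-1/3}$.

Assume these events. Since $|P-\frac12|\le\theta\le0.1\sqrt{L_i/N}$, the uniform transition matrix stays in every mover's confidence set. By induction, her iterates are
$$\hat q_i^k(s,a,s')=\tfrac18(1+\beta_ka),\qquad\beta_k=4(k-1)K^{-3/2}.$$
Indeed, projecting $\hat q_i^k+\eta^kR_i^k$ onto the hyperplane $\sum q=1$ gives the next such point, and that point is feasible. Her mean action in episode $k$ is therefore $\beta_k$ in both states.

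Let primes denote the next step. Since $|\bar s'-\theta(\bar s+\bar a)|\le\zeta$,
$$Y'\le\theta Y-\theta(\bar a'-\bar a)+\zeta.$$
The right side is at most $\theta Y+3\zeta$ within an episode, and at most $\theta Y+3\zeta-4K^{-5/2}$ when a new episode begins. Initially $Y\le-1/2$. By induction, $Y\le-K^{-3-t}+6\zeta$ at step $t$ of every episode. For $t\le K^{1/3}$ and large $K$, this is below $-M^{-1/4}$, so $I=0$.

All but $o(M)$ testers therefore record $R_i^k(+1)=0$ and $R_i^k(-1)=1$ in every episode. They never play $+1$ with probability above $1/2$, and each would gain at least $0.4-o(1)$ by playing it with probability $0.9$. The remaining testers contribute at least $-o(M)$ to the gap, and the movers contribute at least $-\theta M$. Hence $\mathrm{Gap}_K\ge(0.4-o(1))M\ge n/6$. ∎
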